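# The Exact Asymptotic Cost of Modeling Probabilistic Commitments from Many Independent Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipient of a probabilistic commitment must plan without knowing exactly when the promised condition will change. For one enablement commitment, Zhang, Durfee and Singh bounded the resulting suboptimality by the value $\Delta$ of having the condition. They also showed that their modeling strategy can do worse for maintenance. We determine the minimax suboptimality of both types, over all recipient policies, up to a factor $1+o(1)$. We assume returns in $[0,1]$ and $n$ independent providers. Each provider controls a precondition that toggles at most once, and states exact toggling probabilities at $k$ checkpoints of a horizon $H$. Fix $\Delta$ and let $n\to\infty$. For enablement with $H\gg k+\sqrt n$, the answer is
$$\Phi(z)-\Phi(z-d),\qquad d=\frac{2\pi\sqrt n}{k+2},\quad z=\min\{\Phi^{-1}(\Delta),\,d/2\},$$
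where $\Phi$ is the standard normal distribution function. For maintenance with $H-2k\to\infty$, it is $\min\{\Delta,1-(2k/H)^n\}$. We also treat arbitrary commitment languages. For every $n$, small $\varepsilon$ and $H\ge n/\varepsilon^2$, suboptimality $\varepsilon$ takes $\Theta(n^{3/2}\varepsilon^{-1}\log H)$ bits in the worst case for enablement, and $\Omega(nH)$ bits for maintenance.

## 1 Introduction

Agents that depend on one another can coordinate by making commitments [Singh, 1999]. In an uncertain environment, the *provider* of a commitment promises an outcome only with some probability, and the *recipient* plans around that promise [Xuan and Lesser, 1999; Witwicki and Durfee, 2009]. A builder, for instance, may count on suppliers to deliver materials and on road crews to keep access routes open. The suppliers make *enablement* commitments and the crews make *maintenance* commitments. A short promise leaves the provider room to adapt, but it also leaves the recipient with an incomplete model.

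Zhang *et al.* [2019] studied the cost of this incompleteness for one provider and one commitment time. Let $\Delta$ be the difference between the recipient's optimal values when the condition always holds and when it never holds. Their Theorem 1 shows that a pessimistic model of an enablement commitment loses at most $\Delta$. Their Theorem 2 shows that the corresponding model of a maintenance commitment can lose more. The comparison is developed further in [Zhang *et al.*, 2020; 2023]. This work argues for more detailed commitments, but to our knowledge it gives no bound that decreases with the amount of detail. Moreover, a recipient that ignores the commitment altogether already loses at most $\Delta$.

We ask how much can be guaranteed when each of $n$ independent providers states exact probabilities at $k$ checkpoints. With returns in $[0,1]$, we improve the enablement bound to
$$\min\Big\{\Delta,\ \frac{2\pi\sqrt{n\Delta}}{k+2}\Big\}$$
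for all $n$, $k$ and $H$ (Theorem 1). We then find the exact asymptotic minimax value for many providers and long horizons (Theorem 2). It is attained by a deterministic pessimistic policy, with checkpoints that each provider chooses alone. Theorem 3 gives the corresponding law for maintenance, under which almost the whole toggling distribution must be disclosed. Theorem 4 shows that, on long horizons and for small losses, no other language for enablement commitments is shorter by more than a constant factor. All lower bounds are worst cases over recipients, with no limit on the size of the recipient's MDP.

Several of our tools come from other fields. Placing an unknown product distribution between two stochastically ordered ones, and comparing those in an information distance, is a method from auction learning [Guo *et al.*, 2019; 2021]. Hu *et al.* [2021] combine it with a nonuniform grid of quantiles, and Chen *et al.* [2018] prove lower bounds by moving mass between queried quantiles. The sine weights that we use are familiar from phase estimation [Bužek *et al.*, 1999]. Our likelihood-ratio expansion follows Le Cam's theory [van der Vaart, 1998], and its limit is the Gaussian testing trade-off that also appears in [Dong *et al.*, 2022]. The score function in our lower bound comes from the extremal case of Carlson's inequality [Carlson, 1934].

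## 2 Preliminaries

The recipient has a finite MDP with decisions at times $h=0,\dots,H-1$. It observes a state $(l,u)$, where $l$ is its local state and $u\in\{u^-,u^+\}^n$ lists the commitment features. We order feature vectors coordinatewise, with $u^-<u^+$. The recipient chooses an action from a nonempty set $\mathcal A(l,u)$, and its rewards depend only on its local states. We scale rewards so that the total return lies in $[0,1]$.

Provider $i$ controls feature $i$, which toggles at most once. Its toggling time is $\tau_i\in[H]=\{1,\dots,H\}$, meaning that the feature has its initial value exactly at times $h<\tau_i$. Thus $\tau_i=H$ means that no toggle occurs while decisions remain. All features start at $u^-$ for enablement and at $u^+$ for maintenance. The law $\mu_i$ of $\tau_i$ is the provider's *profile*. We write $F_i$ for its distribution function and $F_i^{-1}(x)=\min\{t:F_i(t)\ge x\}$.

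Policies may be randomized and history dependent. For a policy $\rho$, let $f_\rho(\tau)$ be the expected return given the toggling times. Under a joint profile $\mu$, its value is $v^\rho_\mu=\mathbb E_\mu f_\rho(\tau)$. The optimal value is $v^*_\mu$, and the *suboptimality* of $\rho$ is $v^*_\mu-v^\rho_\mu$.

### 2.1 Commitment Semantics

**Definition 1.** A provider with intended profile $\bar\mu_i$ makes a *$k$-checkpoint commitment*, $k\ge1$, by choosing $C_i\subseteq[H]$ with $|C_i|\le k$ and announcing $\Pr(\tau_i<t)$ and $\Pr(\tau_i\le t)$ for each $t\in C_i$. It may then follow any profile that has these probabilities. We call such a profile *consistent*.

The checkpoints and the maximal intervals of other times partition $[H]$ into at most $2k+1$ *cells*. A commitment fixes the mass of each cell and nothing else. This is a version of the multi-timepoint commitments that Zhang *et al.* [2019] evaluate empirically, with one checkpoint corresponding to two consecutive time points. Section 4 explains why the probabilities must be exact.

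### 2.2 The Recipient's Approximate Profile

**Definition 2.** For enablement, let $\lceil t\rceil_i$ be the first element of $C_i\cup\{H\}$ that is at least $t$. The *pessimistic profile* $\hat\mu_i$ is the law of $\lceil\tau_i\rceil_i$, which the commitment determines. The *delayed policy* runs a deterministic optimal policy for $\hat\mu=\prod_i\hat\mu_i$, treating feature $i$ as if it toggled at $\lceil\tau_i\rceil_i$.

The delayed policy looks at a feature only at its checkpoints. The earlier work instead re-plans when a toggle arrives early. Section 4 shows that re-planning can violate the bound $\Delta$ as soon as there are two providers.

## 3 Theoretical Analysis

We use two assumptions throughout this section.

**Assumption 1.** Features are preconditions. That is, $u\le u'$ implies $\mathcal A(l,u)\subseteq\mathcal A(l,u')$, and the local transition law of an available action does not depend on $u$.

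**Assumption 2.** The toggling times are independent of one another and are unaffected by the recipient. In particular, $\mu=\prod_i\mu_i$.

Zhang *et al.* [2019] assume that an action that is optimal at $u^-$ has the same effect at $u^+$. Removing at $u^-$ the actions that lack this property preserves optimal values and gives Assumption 1. We do not need their further assumption about the profile after the commitment time.

Let $v^+$ and $v^-$ be the optimal values when all features are permanently $u^+$ and permanently $u^-$. For $\Delta\in(0,1]$, define the minimax suboptimality for enablement as
$$\mathcal R_e(n,k,H,\Delta)=\sup_{\substack{\text{recipients with }v^+-v^-\le\Delta\\ \text{intended profiles }\bar\mu}}\ \min_{C_1,\dots,C_n}\ \inf_\rho\ \sup_{\mu\text{ consistent}}\big(v^*_\mu-v^\rho_\mu\big).$$
Define $\mathcal R_m$ in the same way for maintenance. The definition allows the checkpoints to be tailored to the recipient.

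**Lemma 1.** Every policy satisfies $f_\rho(\tau)\le v^+$ for all $\tau$. Some policy has value $v^-$ under every profile.

*Proof.* For fixed $\tau$, the behavior of $\rho$ can be reproduced when all features are $u^+$. An optimal policy for permanently $u^-$ features can be executed whatever the features do. Both statements follow from Assumption 1. □

Our lower bounds for checkpoints use the following averaging argument, in the style of Yao [1977]. Split the cells into intervals, called *pieces*, on each of which $\bar\mu_i$ is constant. Independently for every provider and piece, move the whole mass of the piece to a uniformly chosen time in it. Call the resulting random profile *scrambled*.

**Lemma 2.** If $\mu$ is scrambled, every policy has suboptimality at least $\mathbb E\,v^*_\mu-v^*_{\bar\mu}$ under some consistent profile.

*Proof.* Every realization of $\mu$ is consistent, and $\mathbb E\mu=\bar\mu$ by independence. Hence $\mathbb E\,v^\rho_\mu=v^\rho_{\bar\mu}\le v^*_{\bar\mu}$. □

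### 3.1 Bounding Suboptimality for Enablement

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. With $\Phi^{-1}(1)=\infty$, put
$$d=\frac{2\pi\sqrt n}{k+2},\qquad z=\min\{\Phi^{-1}(\Delta),d/2\},\qquad G(\Delta,d)=\Phi(z)-\Phi(z-d).$$
As $d\to\infty$, $G(\Delta,d)$ tends to the earlier bound $\Delta$. Also,
$$\frac{G(\Delta,d)}{d}=\int_0^1\phi(z-sd)\,ds, \tag{1}$$
and the right side is positive and continuous for $d\in[0,\infty)$.

**Lemma 3.** For enablement, the delayed policy has value $v^*_{\hat\mu}$ under every consistent profile. Moreover, if profiles $\mu,\mu'$ satisfy $F_i\ge F_i'$ for all $i$, then $v^*_\mu\ge v^*_{\mu'}$.

*Proof.* By Assumption 1, the recipient may act as if a toggle came later than it did. This gives the first claim.

For the second, on observing $\tau_i=t$, draw $U_i$ uniformly from $(F_i(t-1),F_i(t)]$ and pretend that the toggle occurs at $(F_i')^{-1}(U_i)\ge t$. If no toggle is observed, both times equal $H$. The $U_i$ are independent and uniform, so the pretended times have law $\mu'$. The recipient can therefore earn $v^*_{\mu'}$. □

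We now choose the checkpoints. Let $\omega=\pi/(k+2)$, and define two distributions on $\{0,\dots,k+1\}$ by
$$Q(j)=\frac{2\sin^2(j\omega)}{k+2},\qquad P(j)=\frac{2\sin^2((j+1)\omega)}{k+2}.$$
Let $p_j=Q(0)+\dots+Q(j)$. Provider $i$ uses the checkpoints
$$t_{ij}=\bar F_i^{-1}(p_j),\qquad j=1,\dots,k. \tag{2}$$
These depend only on $k$ and on its own intended profile.

**Lemma 4.** Let $\Gamma$ be the maximum of $\mathbb E_{Q^n}\ell-\mathbb E_{P^n}\ell$ over functions $0\le\ell\le1$ with $\mathbb E_{Q^n}\ell\le\Delta$. Then $\Gamma\le\min\{\Delta,d\sqrt\Delta\}$. For fixed $\Delta$ and $n\to\infty$, we have $\Gamma\le(1+o(1))G(\Delta,d)$, uniformly in $k$.

*Proof.* Draw $J_1,\dots,J_n$ independently from $Q$. Put $V_i=\cot(J_i\omega)$ and
$$\xi_i=\sqrt{P(J_i)/Q(J_i)}-1=\cos\omega-1+V_i\sin\omega .$$
Symmetry and direct summation give $\mathbb EV_i=0$ and $\mathbb EV_i^2=k/(k+2)$. In particular, $\sum_j\sqrt{P(j)Q(j)}=\cos\omega$, so
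$$\big\|\sqrt{P^n}-\sqrt{Q^n}\big\|_2^2=2(1-\cos^n\omega)\le n\omega^2=d^2/4. \tag{3}$$
The triangle inequality now gives $\sqrt{\mathbb E_{Q^n}\ell}-\sqrt{\mathbb E_{P^n}\ell}\le d/2$. When this difference is positive, the sum of the two roots is at most $2\sqrt\Delta$. Hence $\Gamma\le d\sqrt\Delta$, and $\Gamma\le\Delta$ is immediate.

For the asymptotic claim, it suffices to treat sequences along which $d\to d_0\in[0,\infty]$. If $d_0=\infty$, use $\Gamma\le\Delta$. Otherwise $k\to\infty$, and $z$ has a finite limit $z_0$.

For $A>0$, at most $2/(A\omega)$ indices $1\le j\le k+1$ satisfy $|\cot(j\omega)|>A$. Each contributes at most $2\omega/\pi$ to $\mathbb EV_i^2$, so
$$\mathbb E[V_i^2;\,|V_i|>A]\le 4/(\pi A).$$
Thus the $V_i^2$ are uniformly integrable. Lindeberg's theorem gives $n^{-1/2}\sum_iV_i\Rightarrow Z$. Also, $n^{-1}\sum_iV_i^2\to1$ and $n^{-1/2}\max_i|V_i|\to0$ in probability. Since $\omega=d/(2\sqrt n)$,
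$$\frac1d\sum_i\xi_i\Rightarrow\frac Z2-\frac{d_0}8,\qquad \frac1{d^2}\sum_i\xi_i^2\to\frac14,\qquad \max_i|\xi_i|\to0 .$$
Let $\Lambda=\prod_i(1+\xi_i)^2$ be the likelihood ratio. Expanding the logarithm gives $d^{-1}\log\Lambda\Rightarrow Z-d_0/2$. Hence $W=(1-\Lambda)/d$ converges in law to $w(Z)$, where
$$w(x)=\frac{1-e^{d_0x-d_0^2/2}}{d_0},$$
read as $w(x)=-x$ if $d_0=0$. The positive part of $W$ is at most $2|1-\sqrt\Lambda|/d$. By (3), it has second moment at most $1$, so it is uniformly integrable.

The function $w$ is decreasing and vanishes at $d_0/2$, so $\lambda=w(z_0)\ge0$. Every admissible $\ell$ satisfies
$$\frac{\mathbb E_{Q^n}\ell-\mathbb E_{P^n}\ell}{d}\le\mathbb E[\ell W]\le\lambda\Delta+\mathbb E(W-\lambda)_+\ \longrightarrow\ \lambda\Delta+\mathbb E(w(Z)-\lambda)_+ .$$
Either $\lambda=0$ or $\Delta=\Phi(z_0)$. The limit therefore equals
$$\mathbb E[w(Z);Z\le z_0]=\int_0^1\phi(z_0-sd_0)\,ds,$$
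and (1) completes the proof. □

**Theorem 1.** Consider enablement commitments with checkpoints (2), and a recipient with $v^+-v^-\le\Delta$. For all $n,k,H$ and every consistent profile, the delayed policy has suboptimality at most
$$\min\Big\{\Delta,\ \frac{2\pi\sqrt{n\Delta}}{k+2}\Big\}.$$
For fixed $\Delta$ and $n\to\infty$, its suboptimality is also at most $(1+o(1))G(\Delta,d)$, uniformly over $k$, $H$, recipients and profiles.

*Proof.* Set $t_{i0}=1$ and $t_{i,k+1}=H$. A consistent profile has $F_i(t_{ij}-1)<p_j\le F_i(t_{ij})$, so $F_i^{-1}(p_j)=t_{ij}$ for $1\le j\le k$. Write $\tau_i=F_i^{-1}(U_i)$ with $U_i$ uniform, and define $J_i$ by $p_{J_i-1}<U_i\le p_{J_i}$. Then $J_i\sim Q$, $J_i-1\sim P$, and
$$t_{i,J_i-1}\le\tau_i\le\lceil\tau_i\rceil_i\le t_{i,J_i}.$$
Let $\mu^{\rm early}$ and $\mu^{\rm late}$ be the joint laws of the leftmost and rightmost terms. By Lemma 3, the suboptimality is at most $v^*_{\mu^{\rm early}}-v^*_{\mu^{\rm late}}$.

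Take $\rho$ optimal for $\mu^{\rm early}$, and let $\ell(j_1,\dots,j_n)=v^+-f_\rho(t_{1j_1},\dots,t_{nj_n})$. Lemma 1 gives $0\le\ell\le1$ and
$$v^*_{\mu^{\rm early}}=v^+-\mathbb E_{P^n}\ell,\qquad v^*_{\mu^{\rm late}}\ge v^+-\min\{\Delta,\mathbb E_{Q^n}\ell\}.$$
The suboptimality is thus at most $\min\{\Delta,\mathbb E_{Q^n}\ell\}-\mathbb E_{P^n}\ell$. If $\mathbb E_{Q^n}\ell>\Delta$, scale $\ell$ down until equality holds, which does not decrease this expression. The expression is then at most $\Gamma$, and Lemma 4 applies. □

The next theorem shows that neither randomization nor tailored checkpoints improve on this asymptotically.

**Theorem 2.** Fix $\Delta\in(0,1]$. If $n\to\infty$ and $H/(k+\sqrt n)\to\infty$, then
$$\mathcal R_e(n,k,H,\Delta)=(1+o(1))\,G(\Delta,d).$$

*Proof.* Only the lower bound remains. We may again assume $d\to d_0$, and we first treat $d_0<\infty$. Then $k\to\infty$ and $z\to z_0$. Put $\alpha=1-\Phi(z_0)\in(0,1)$.

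**Example: A Recipient with a Menu.** Take a finite menu of coordinatewise nonincreasing functions $f:[H]^n\to[0,1]$. At time $0$ the recipient selects one. At each later decision it may record any unrecorded features that are currently $u^+$. Its return is $f(\tau')$, where $\tau_i'$ is the time at which feature $i$ was recorded, or $H$ if it never was. Assumption 1 holds. Since $\tau'\ge\tau$ and equality is attainable, $v^*_\mu=\max_f\mathbb E_\mu f$.

Let $\bar\mu$ be uniform on $[H]^n$. The nonincreasing functions $f:[H]^n\to[0,1]$ with $\mathbb E_{\bar\mu}f=\alpha$ form a polytope, and we take its vertices as the menu. Then $v^*_{\bar\mu}=\alpha$, and $v^*_\mu\ge\mathbb E_\mu f$ for every $f$ in the polytope. The polytope contains the constant $\alpha$, so $v^-\ge\alpha$ and $v^+-v^-\le\Phi(z_0)\le\Delta$.

Fix any checkpoints. We will bound $\mathbb E\,v^*_\mu-\alpha$ from below for a scrambled $\mu$.

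*Step 1: a score.* Define a decreasing function $\psi$ on $(0,1)$ by
$$\psi\big((x-\sin x\cos x)/\pi\big)=\cot x,\qquad 0<x<\pi .$$
The argument of $\psi$ has derivative $(2/\pi)\sin^2x$. Substitution shows that $\psi(U)$ has mean $0$ and variance $1$ for uniform $U$, and that $\int_0^1\sqrt{|\psi'|}=\sqrt{2\pi}$.

Fix a small $\eta>0$. Divide $[a,1-a]$ at points $a=a_0<\dots<a_L=1-a$ with common spacing $\delta$, and put $c_r=\psi(a_{r-1})-\psi(a_r)>0$. Taking first $a$ small and then $L$ large ensures two properties:

(i) $\big(\sum_r\sqrt{c_r\delta}\big)^2\ge2\pi(1-\eta)$.

(ii) For all choices of $x_r\in[a_{r-1},a_r+\delta]$, the standard deviation of $\sum_rc_r\mathbf 1\{U\le x_r\}$ lies in $[1-\eta,1+\eta]$.

Property (i) is convergence of Riemann sums. For (ii), up to an additive constant, the step function is uniformly close to $\psi$ with its argument clipped to $[a,1-a]$. The clipped function tends to $\psi$ in mean square as $a\to0$.

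In Steps 2 and 3, $\eta$ is fixed, and all error terms are uniform over checkpoints and realizations.

*Step 2: the gain from scrambling.* Call $(\lceil a_{r-1}H\rceil,\lceil a_rH\rceil]$ window $r$. Split the cells at the window boundaries and scramble. Let
$$e_{ir}=\max_{t\text{ in window }r}\big(F_i(t)-t/H\big)\ge0,$$
and let $T_{ir}$ attain the maximum. On a piece of length $b$, the maximum of $HF_i(t)-t$ is uniform on $\{0,\dots,b-1\}$, independently across pieces. Considering the longest piece in the window shows that $e_{ir}\le2\,\mathbb Ee_{ir}$ always.

Let $N_{ir}$ count the pieces in window $r$ that are not checkpoints. Then $N_{ir}\le k+1$ and $\sum_r(N_{ir}+1)\le k+2L$. These pieces have total length at least $\delta H-k-1$.

For independent uniform $U_1,\dots,U_N$, the function $\mathbb E\max_jb_jU_j$ is convex and symmetric in $(b_j)$. Replacing every $b_j$ by their average shows that it is at least $\sum_jb_j/(N+1)$. Using $\lfloor bU\rfloor\ge bU-1$ and $k/H\to0$, we obtain
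$$\mathbb Ee_{ir}\ge\frac{\delta-(2k+3)/H}{N_{ir}+1}=(1-o(1))\frac{\delta}{N_{ir}+1}.$$
Put $\gamma_i=\sum_rc_re_{ir}$. By Cauchy–Schwarz and (i), for large $n$,
$$\mathbb E\gamma_i\ge(1-o(1))\frac{2\pi(1-\eta)}{k+2L}\ge\gamma:=(1-2\eta)\frac d{\sqrt n}.$$
The variables $\gamma\gamma_i/\mathbb E\gamma_i$ are independent, have mean $\gamma$, and lie in $[0,2\gamma]$. By Chebyshev's inequality, their sum is at least $(1-\eta)n\gamma$ with probability $1-o(1)$. Call such a realization *good*.

*Step 3: exploiting a good realization.* Fix a good realization, and define
$$X_i=\sum_rc_r\mathbf 1\{\tau_i\le T_{ir}\},\qquad \sigma^2=\sum_i\operatorname{Var}_{\bar\mu}X_i,\qquad Y=\frac1\sigma\sum_i(X_i-\mathbb E_{\bar\mu}X_i).$$
By (ii), $\sigma/\sqrt n\in[1-\eta,1+\eta]$. Put $\kappa=(1-\eta)(1-2\eta)/(1+\eta)$. Shrinking the numbers $\gamma/\mathbb E\gamma_i$ by a common factor gives $\theta_i\in[0,1]$ with
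$$\sum_i\theta_i\gamma_i=\kappa d\sigma,\qquad \theta_i\gamma_i\le2\gamma .$$

Choose a smooth nondecreasing function $g$ that rises from $\eta$ to $1-\eta$ on an interval of length $\eta$ and is constant on either side. Position the interval so that $\mathbb Eg(Z)=\alpha$. As $\eta\to0$, the interval shrinks to $z_0$. By the Berry–Esseen theorem, $\mathbb E_{\bar\mu}g(Y)\to\alpha$. So for large $n$, the function $g(Y)-\mathbb E_{\bar\mu}g(Y)+\alpha$ belongs to the polytope.

For $s\in[0,1]$, let $\mu^s=\prod_i\big((1-s\theta_i)\bar\mu_i+s\theta_i\mu_i\big)$. Passing from $\bar\mu_i$ to $\mu_i$ increases $\Pr(X_i\ge c_r+\dots+c_L)$ by $e_{ir}\ge0$. Hence each $X_i$ is stochastically at least as large under $\mu$ as under $\mu^1$, and
$$v^*_\mu-\alpha\ge\mathbb E_{\mu^1}g(Y)-\mathbb E_{\mu^0}g(Y).$$
Each summand of $Y$ is $O(n^{-1/2})$, and $g'$ is Lipschitz. Differentiating one factor of $\mu^s$ at a time gives
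$$\frac{\partial}{\partial s}\mathbb E_{\mu^s}g(Y)=\sum_{i,r}\theta_ie_{ir}\frac{c_r}\sigma\Big(\mathbb E_{\mu^s}g'(Y)+O(n^{-1/2})\Big)=\kappa d\,\big(\mathbb E_{\mu^s}g'(Y)+o(1)\big).$$
Under $\mu^s$, the mean of $Y$ is $s\kappa d$. Its variance is $1+o(1)$, because $\theta_ie_{ir}\le2\gamma/c_r\to0$. A second use of Berry–Esseen yields
$$\frac{v^*_\mu-\alpha}{d}\ge\kappa\int_0^1\mathbb Eg'(Z+s\kappa d_0)\,ds-o(1). \tag{4}$$

*Step 4: conclusion.* Every realization, good or not, has $v^*_\mu\ge\alpha$. By Lemma 2, the right side of (4) is therefore also a lower bound on $\mathcal R_e/d$. As $\eta\to0$, we have $\kappa\to1$ and $\mathbb Eg'(Z+x)\to\phi(z_0-x)$ uniformly in $x$. Equation (1) now proves the case $d_0<\infty$.

If $d_0=\infty$, fix $D>0$. Eventually $k\le k'=\lceil2\pi\sqrt n/D\rceil$, and $H/k'\to\infty$. Since $\mathcal R_e$ is nonincreasing in $k$, the finite case gives $\liminf\mathcal R_e\ge G(\Delta,D)$. Letting $D\to\infty$ completes the proof. □

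### 3.2 Bounding Suboptimality for Maintenance

A recipient can postpone using a new precondition, but it cannot postpone losing one. The delayed policy is therefore unavailable for maintenance, and the minimax value takes a different form.

**Theorem 3.** If $2k\le H$, then
$$\mathcal R_m(n,k,H,\Delta)\le\min\{\Delta,\,1-(2k/H)^n\}.$$
For fixed $\Delta$, the ratio of the two sides tends to $1$ whenever $n\to\infty$ and $H-2k\to\infty$.

*Proof.* The bound $\Delta$ follows from Lemma 1. For the other bound, arrange $[H]$ in a cycle and choose $k$ pairwise nonadjacent points. The points and the gaps between them form $2k$ arcs. After a uniformly random rotation, the arc containing any given time has expected reciprocal length $2k/H$. Opening the cycle only shortens arcs. Hence each provider has a choice of checkpoints with
$$\sum_{\text{cells }I}\bar\mu_i(I)/|I|\ge2k/H. \tag{5}$$

Suboptimality is convex in each $\mu_i$, so it suffices to consider profiles that put the mass of each cell on a single time. There are finitely many such profiles and finitely many deterministic policies. By the minimax theorem, it suffices to find a good response to every prior over these profiles.

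Given a prior, draw an independent profile from it and play that profile's optimal policy. Write $f_\mu$ for the return function of the policy optimal for $\mu$, and let $\tilde\mu=\mathbb E\mu$. The expected suboptimality is
$$\mathbb E\sum_\tau\big(\mu(\tau)-\tilde\mu(\tau)\big)f_\mu(\tau)\le\mathbb E\sum_\tau\big(\mu(\tau)-\tilde\mu(\tau)\big)_+ .$$
In a product of cells $B$, the profile $\mu$ puts mass $\bar\mu(B)$ on one random point. If that point has law $\nu$, then $B$ contributes
$$\bar\mu(B)\Big(1-\sum_{\tau\in B}\nu(\tau)^2\Big)\le\bar\mu(B)\big(1-1/|B|\big).$$
Summing over $B$ and applying (5) gives $1-(2k/H)^n$.

**Example: A Recipient That Must Release at Safe Times.** For the lower bound, set
$$q=1-\frac{2k+1}{H-1}>0,\qquad \beta=1-(1-q)^n,\qquad p=n^{-1/2},\qquad s=\lceil\sqrt n-n^{1/3}\rceil .$$
Each intended profile has mass $p$ at $H$ and is otherwise uniform on $[H-1]$.

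At time $0$ the recipient may quit with return $1-\Delta$. Otherwise it chooses sets $E_i\subseteq[H-1]$ of size $q(H-1)$ and starts holding all $n$ features. At each later decision it keeps some of the features it holds, all of which must be $u^+$, and permanently releases the rest. It *wins* if it holds at least $s$ features at the end and has released no feature $i$ at a time in $E_i$. Its return is $1$ if it wins and $0$ if it does not. Assumption 1 holds, and $v^+-v^-\le\Delta$.

Fix any checkpoints, make $\{H\}$ a separate piece, and scramble. In every realization, $\mu_i$ vanishes on at least $q(H-1)$ times in $[H-1]$. An informed recipient chooses $E_i$ among those times and holds every feature as long as possible. Hence $v^*_\mu\ge\Pr(S\ge s)$, where $S=|\{i:\tau_i=H\}|$ is binomial with parameters $n$ and $p$. Chebyshev's inequality gives $\Pr(S\ge s)\to1$, and $s/(S+1)\to1$ in probability.

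It remains to bound the best winning probability under $\bar\mu$. The features are independent, so backward induction gives a best non-quitting policy that is deterministic and ignores released features. For this policy, let $X=|\{i:\tau_i\in E_i\}|$. Given $S$, the variable $X$ is binomial with parameters $n-S$ and $q$. Winning requires $S\ge s$, so
$$\Pr(S\ge s)-\Pr(\text{win})\ge\Pr(S\ge s,X\ge1)-\Pr(\text{win},X\ge1). \tag{6}$$
By concavity, $1-(1-q)^{n-S}\ge(1-S/n)\beta$. The first term on the right of (6) is therefore at least $\beta(\Pr(S\ge s)-p)=(1-o(1))\beta$.

For the second term, suppose that the policy wins although $\tau_i\in E_i$. It must have released feature $i$ strictly before $\tau_i$. Changing $\tau_i$ to $H$ then leaves its actions unchanged and lowers $X$ by one. Consequently,
$$\begin{aligned}\Pr(\text{win},X\ge1)&=\sum_i\mathbb E\Big[\frac1X;\ \text{win},\ \tau_i\in E_i\Big]\\&\le\frac{(1-p)q}{p}\sum_i\mathbb E\Big[\frac1{X+1};\ \text{win},\ \tau_i=H,\ i\text{ released}\Big]\\&\le\frac{(1-p)q}{p}\,\mathbb E\frac{(S-s)_+}{X+1}.\end{aligned}$$
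The last step holds because a winner releases at most $S-s$ of the features that never toggle. For $1\le j\le n$, the binomial laws satisfy
$$\mathbb E\Big[\frac1{X+1}\,\Big|\,S=j\Big]=\frac{1-(1-q)^{n-j+1}}{(n-j+1)q}\le\frac{\beta}{(n-j+1)q}$$
and
$$\frac{1-p}{p}\cdot\frac{\Pr(S=j)}{n-j+1}=\frac{\Pr(S=j-1)}j .$$
It follows that $\Pr(\text{win},X\ge1)\le\beta\,\mathbb E\big(1-s/(S+1)\big)_+=o(\beta)$, uniformly in $q$.

Thus playing falls short of $\mathbb E\,v^*_\mu$ by at least $(1-o(1))\beta$, and quitting falls short by at least $\Delta-o(1)$. Lemma 2 gives $\mathcal R_m\ge(1-o(1))\min\{\Delta,\beta\}$. Finally, $q/(1-2k/H)$ lies between $1-2/(H-2k)$ and $1$. Concavity of $x\mapsto1-(1-x)^n$ then gives $\beta\ge(1-o(1))(1-(2k/H)^n)$. □

The maintenance example of Zhang *et al.* [2019] defeats one approximate profile. Theorem 3 applies to every policy and every choice of checkpoints. Its upper bound is compatible with their example, because the recipient here is not required to plan with that profile.

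To compare the two laws, take $\Delta=1/2$, large $n$, $H\gg n$, and a target suboptimality of $0.05$. Enablement needs about $50\sqrt n$ checkpoints per provider, however long the horizon is. Maintenance needs about $(1-0.051/n)H/2$, and $\lfloor H/2\rfloor$ checkpoints already determine the entire profile.

### 3.3 Bounding the Length of Arbitrary Commitments

One might hope to do better by communicating something other than checkpoints. A *$B$-bit language* for a given recipient maps the true product profile to a $B$-bit message, and maps each message to a policy. The encoder may know the recipient and all $n$ profiles. The language is *$\varepsilon$-accurate* if the suboptimality is at most $\varepsilon$ for every product profile.

**Theorem 4.** Let $n\ge1$, $0<\varepsilon\le1/142$ and $H\ge n/\varepsilon^2$. In the worst case over recipients, the shortest $\varepsilon$-accurate language for enablement has $\Theta(n^{3/2}\varepsilon^{-1}\log H)$ bits. Checkpoints with rounded probabilities attain this order. For maintenance, $\Omega(nH)$ bits are necessary. All implied constants are absolute.

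*Proof.* For the upper bound, use (2) with $k=\lceil4\pi\sqrt n/\varepsilon\rceil$. By Theorem 1, the delayed policy loses at most $\varepsilon/2$. Each provider sends its checkpoints, together with $F_i$ at those below $H$, rounded down to multiples of $\varepsilon/(4nk)$. Rounding changes $\hat\mu$ by at most $\varepsilon/4$ in total variation, so planning with the rounded profile loses at most another $\varepsilon/2$. Since $H\ge n/\varepsilon^2$, the total length is $O(nk\log H)$.

For the enablement lower bound, put $K=\lfloor\sqrt n/(71\varepsilon)\rfloor\ge\sqrt n$ and $b=\lfloor H/(2K)\rfloor\ge16\sqrt H$. Divide the first $2Kb$ times into $K$ blocks of length $2b$. An array $\theta\in[b]^{n\times K}$ marks, for provider $i$, positions $\theta_{ij}$ and $2b+1-\theta_{ij}$ of block $j$. The true profile of provider $i$ is uniform on its $2K$ marks.

The recipient has a menu with one function for each guess $a\in[b]^{n\times K}$. Let $X_i^a$ count the marks that $a$ assigns to provider $i$ at or after $\tau_i$. The function for guess $a$ is $g(\sum_iX_i^a)$. Here $g$ rises linearly from $0$ to $1$ on the interval with center $n(K+\frac12)$ and radius $4K\sqrt n$, and is constant on either side.

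The variables $X_i^\theta$ are independent and uniform on $[2K]$, and $X_i^\theta-X_i^a\in\{0,1\}$. If $a_{ij}\ne\theta_{ij}$, this difference equals $1$ at exactly one of the two true marks in block $j$. For each $i$, Chebyshev's inequality puts $\sum_{i'\ne i}X_{i'}^\theta$ within $2K\sqrt n$ of its mean with probability at least $11/12$, independently of $\tau_i$. On that event, both full sums lie in the linear range of $g$, because $K+n\le2K\sqrt n$. A guess with $D$ wrong entries therefore loses at least
$$\frac{11}{12}\cdot\frac D{2K}\cdot\frac1{8K\sqrt n}.$$
If $D\ge nK/2$, this is at least $\sqrt n/(35K)>2\varepsilon$. So for every $\theta$, an accurate language must produce $D<nK/2$ with probability at least $1/2$. Any one guess is that close to at most $2^{nK}b^{nK/2}$ arrays. Summing over messages gives
$$2^B\,2^{nK}b^{nK/2}\ge b^{nK}/2,$$
and hence $B\ge\frac14nK\log_2H$.

For maintenance, form $K=\lfloor(H-1)/2\rfloor$ disjoint pairs of times below $H$, and let $\theta\in\{1,2\}^{n\times K}$ mark one time in each pair for each provider. Each profile has mass $1/2$ at $H$ and mass $1/(2K)$ at each of its marks. The recipient guesses $\theta$ at time $0$, and then holds and releases features as in Theorem 3. A feature scores $1$ if held to the end, $1/2$ if released at a guessed mark, and $0$ otherwise. The return is the average score.

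A feature that is still $u^+$ survives to the end with probability at least $1/2$, so releasing it early never helps. A guess with $D$ errors therefore loses at least $D/(4nK)$. By Markov's inequality, accuracy requires $D<nK/4$ with probability at least $1/2$. By Hoeffding's inequality, one guess is that close to at most a fraction $e^{-nK/8}$ of the arrays. Hence $2^B\ge e^{nK/8}/2$. □

## 4 Examples on the Role of the Assumptions

### 4.1 Re-planning

Take two enablement providers, $H=4$, and the single checkpoint $3$ for each. Feature 1 toggles at time $1$ with probability $0.9$, and otherwise never. Feature 2 always toggles at time $2$.

The recipient's default return is $0.8$. At time $1$, if feature 1 is enabled, it may stop with return $0.81$. At time $2$, if feature 2 is enabled, it may replace the default by a task that returns $1$ if feature 1 is enabled at time $3$, and $0$ otherwise. Here $v^+-v^-=0.2$, and the optimal value is $0.98$.

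Consider a recipient that re-plans with the pessimistic profile. If it sees feature 1 enabled at time $1$, it stops, because it expects feature 2 too late. Otherwise it sees feature 2 enabled at time $2$, values the task at $0.9$, takes it, and fails. Its value is $0.729$, so its suboptimality is $0.251>0.2$. The single-provider guarantee for re-planning thus fails with two providers.

### 4.2 Exact Probabilities

Suppose that an enablement provider promises only lower bounds on $\Pr(\tau\le t)$. Take $H=2$ and intended toggling time $2$, so that either toggling time keeps the promise. Let the recipient choose between a sure $1/2$ and a task that pays $1$ exactly when $\tau=1$. Every policy loses at least $1/4$ under one of the two times, however many checkpoints are given.

With one checkpoint per provider, the bound $\Delta$ does survive such over-delivery, for every $n$. Backward induction shows that the optimal value function of the pessimistic model, defined at all states, is nondecreasing in $u$. Let the delayed policy be greedy for this function. Larger toggling probabilities at the checkpoints then make accumulated reward plus value a submartingale. The policy therefore earns at least $v^*_{\hat\mu}\ge v^-$.

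### 4.3 Independence

Let $n$ be even and $H=2$. Suppose that a hidden set of $n/2$ features, or else its complement, is enabled at time $1$, each with probability $1/2$. The marginal profiles do not depend on the hidden set. The recipient names a set of size $n/2$ at time $0$, and earns $1$ if that set or its complement is fully enabled. An informed recipient earns $1$. One that knows only the marginals earns at most $2/\binom n{n/2}$ on average over hidden sets. Without Assumption 2, even complete individual profiles can thus be almost useless.

## 5 Conclusion

For independent, once-toggling preconditions with exact checkpoint probabilities, we have replaced the bound $\Delta$ by asymptotically exact minimax laws. On long horizons, the loss for enablement is a Gaussian function of $\sqrt n/k$, and a pessimistic recipient attains it by ignoring toggles between checkpoints. The loss for maintenance is governed by the fraction of the profile left undisclosed. The dependence on the horizon remains different under arbitrary encodings: logarithmic for enablement and at least linear for maintenance. This gives a worst-case proof of the suggestion of Zhang *et al.* [2019] that maintenance requires closer coupling between agents.

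The recipients in our lower bounds have very large state and action spaces. It remains open how much less detail suffices for recipients of bounded size, and what the exact constants are for a fixed number of providers.
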